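# On Differentially Private Itemset Counting When the Sensitivity Is Hard to Compute

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private Apriori algorithm must estimate the supports of a list of candidate $k$-itemsets. Zeng, Naughton and Cai proved that the sensitivity of such a list on transactions of bounded length is NP-hard to compute, and they scaled their noise to an upper bound instead. We determine how much accuracy this hardness costs, for fixed $k$ and pure $\epsilon$-differential privacy with $\epsilon\le 1$.

We prove a lower bound for every candidate list and every length bound. We then match it with an algorithm that runs in expected polynomial time. Suppose that some private algorithm, however slow, misestimates at most $\beta$ candidates in expectation by more than $\alpha$ on every database of such transactions. Then with high probability ours misestimates $\tilde O(\beta)$ candidates by more than $\tilde O(\alpha+1/\epsilon)$. The hidden factors are polylogarithmic in the sizes of the list and the database.

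In contrast, under the randomized Exponential Time Hypothesis, every polynomial-time algorithm that adds data-independent noise loses a factor $n^{1/(\log\log n)^{O(1)}}$ on some lists of pairs over $n$ items.

## 1. INTRODUCTION

Frequent itemsets are usually mined level by level [1]. Each level produces a list of candidate $k$-itemsets and counts the transactions that contain each of them. When transactions describe individuals, these counts must be perturbed, and the size of the perturbation decides which candidates can be classified correctly.

Zeng, Naughton and Cai [23] limit every transaction to $\ell$ items and add geometric noise proportional to the sensitivity $S$, the largest number of candidates that one transaction can contain. They show that computing $S$ is NP-hard for $k\ge2$. They therefore replace it by $\min\{\binom{\ell}{k},d\}$, where $d$ is the number of candidates. This leaves two questions. What is the least error possible for a given list? And does the hardness keep efficient algorithms from reaching it?

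We answer both for fixed $k$ and $\epsilon\le1$, up to polylogarithmic factors and an additive term of order $1/\epsilon$.

The least maximum error is $\omega/\epsilon$, for a parameter $\omega$ that we call the *core sensitivity*. Up to constants, $\omega$ lies between $S^{(k+1)/(2k)}$ and $S$, and both ends occur. Thus even noise proportional to the exact sensitivity can be polynomially too large. If some candidates may be misestimated, the trade-off is governed by the number of candidates that must be deleted to bring $\omega$ down to a given value.

The hardness is a real obstacle for algorithms that choose their noise before reading the data. Under the randomized Exponential Time Hypothesis, no efficient algorithm of this kind is within a polylogarithmic factor of optimal on all lists, even with correlated noise.

Our main result is that the obstacle disappears for algorithms that adapt to the data. Our algorithm privately learns which candidates to set aside and truncates the transactions that remain too costly. It attains the whole optimal trade-off, up to the factors above, without computing it. It is not even given $\ell$. It also competes with algorithms that are told in advance which transactions occur, provided they are accurate on all databases made of subsets of those transactions.

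Section 2 fixes notation and Section 3 presents the lower bound. Section 4 studies data-independent noise, and Section 5 presents the main algorithm. Section 6 reviews related work and Section 7 concludes. The proofs are in the appendix.

## 2. PRELIMINARIES

### 2.1 Candidates and Supports

A *transaction* is a subset of an alphabet of $n$ items, and a *database* $\tau$ is a multiset of transactions. The *support* $\mathrm{supp}_\tau(C)$ is the number of transactions that contain $C$.

A *candidate list* $\mathcal C$ is a public, explicitly given set of $d\ge2$ itemsets, each of cardinality $k$. Our algorithms ignore items that occur in no candidate, so in their analysis $n\le kd$.

DEFINITION 1. *(Transaction family): A* transaction family *$\mathcal T$ is a set of transactions closed under taking subsets. A* $\mathcal T$-database *is one whose transactions all belong to $\mathcal T$.*

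The family in [23] consists of all transactions with at most $\ell$ items. Another example is the family of all subsets of the transactions of a particular database. We write $S$ for the largest number of candidates contained in one member of $\mathcal T$.

### 2.2 Differential Privacy

Two databases are *neighbors* if one arises from the other by adding a transaction.

DEFINITION 2. *($\epsilon$-differential privacy [8]): An algorithm $f$ is* $\epsilon$-differentially private *if $\Pr(f(\tau)\in E)\le e^\epsilon\Pr(f(\tau')\in E)$ for all neighbors $\tau,\tau'$ and all events $E$.*

We use two standard facts. Adding $m$ transactions changes probabilities by a factor of at most $e^{\epsilon m}$, and privacy parameters add under adaptive composition.

Throughout, $0<\epsilon\le1$. Our lower bounds require privacy only on $\mathcal T$-databases. Our main algorithm is private on all databases.

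## 3. THE TRADE-OFF FOR A GIVEN CANDIDATE LIST

### 3.1 Our Utility Model

An *estimator* outputs a number for each candidate and is $\epsilon$-differentially private on $\mathcal T$-databases. It may depend on $\mathcal C$ and $\mathcal T$ in any way and may use unlimited time.

DEFINITION 3. *($\alpha$-error): An* $\alpha$-error *is a candidate whose estimate differs from its support by more than $\alpha$. We let* $\mathrm{OPT}$ *be the infimum of the $\alpha$ for which some estimator, on every $\mathcal T$-database, makes no $\alpha$-error with probability at least $0.99$.*

A *miner* satisfies the same privacy requirement but outputs only a subset of $\mathcal C$. Following [23], it is *$(\delta,\eta)$-useful* for a threshold $\lambda$ if the following holds on every $\mathcal T$-database with probability at least $1-\eta$. It reports every candidate with support above $(1+\delta)\lambda$ and none with support below $(1-\delta)\lambda$.

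### 3.2 Core Sensitivity

Let $X\subseteq\mathcal C$ be a set of deleted candidates and let $K$ be a nonempty set of items. The *degree* of an item in $K$ is the number of candidates of $\mathcal C\setminus X$ that contain it and lie inside $K$. Let $\deg_X(K)$ be the smallest degree in $K$.

DEFINITION 4. *(Core sensitivity): Let*
$$\omega(X)=\max_{\emptyset\ne K\in\mathcal T}|K|\sqrt{\deg_X(K)},\qquad b(u)=\min\{|X|:\omega(X)\le u\}.$$
*The* core sensitivity *of the list is $\omega=\omega(\emptyset)$.*

Theorem 1 relates this parameter to the ordinary sensitivity.

THEOREM 1. $(S/7)^{(k+1)/(2k)}\le\omega\le kS$.

EXAMPLE 1. *Let transactions have at most $\ell$ items, where $k\le\ell\le n$. If all $k$-itemsets are candidates, then $S=\Theta(\ell^k)$ and $\omega=\Theta(\ell^{(k+1)/2})$. If the candidates are pairwise disjoint, then $\omega=kS$.*

*Now take all pairs among $\ell$ items, together with many disjoint pairs of other items. Then $\omega=\ell\sqrt{\ell-1}$, but $b(\ell)\le\binom\ell2$. A small part of this list is responsible for its large core sensitivity.*

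### 3.3 A Lower Bound on the Error

Below, $c>0$ and $u_0\ge1$ are constants that depend only on $k$. Lemma 1 shows that a single set with large degrees forces many errors.

LEMMA 1. *Let $K\in\mathcal T$ and $X\subseteq\mathcal C$ satisfy $u:=|K|\sqrt{\deg_X(K)}\ge u_0$. Then there exist*

- *a nonempty set $F\subseteq\mathcal C\setminus X$ of candidates inside $K$,*
- *an integer $\mu$ with $0\le\mu\le|F|/\epsilon$, and*
- *a random database $\sigma$ of at most $|F|/\epsilon$ subsets of $K$,*

*with the following property. Fix any $\mathcal T$-database $\tau_0$ and any algorithm that is $\epsilon$-differentially private on $\mathcal T$-databases and outputs $z\in\{\pm1\}^F$. On input $\tau_0\cup\sigma$, the expected number of $C\in F$ with*
$$z_C\,(\mathrm{supp}_\sigma(C)-\mu)<-cu/\epsilon$$
*is at least $|F|/60$.*

**Proof Sketch:** We arrange that the centered supports on $F$ are orthogonal linear forms in independent random signs. A private output on so small a database can have only small correlation with these forms. □

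Applying the lemma to disjoint sets $F$ gives the lower bound.

THEOREM 2. *For every candidate list and transaction family:*

1. *For every $u\ge u_0$ and every estimator, there is a $\mathcal T$-database of at most $d/\epsilon$ transactions on which the expected number of $(cu/\epsilon)$-errors is at least $b(u)/60$.*
2. *If $\omega\ge u_0$, every estimator makes a $(c\omega/\epsilon)$-error with probability at least $1/60$ on some $\mathcal T$-database. Hence $\mathrm{OPT}\ge c\omega/\epsilon$.*
3. *If $\omega\ge u_0$ and $\lambda\ge d/\epsilon$ is an integer, every $(\delta,0.01)$-useful miner has $\delta\lambda>c\omega/\epsilon$.*

## 4. DATA-INDEPENDENT NOISE

We first show that data-independent noise is nearly optimal when $\omega$ is known. We then show that such noise is hard to generate otherwise.

### 4.1 Intuition

Suppose that a transaction's contribution has $h$ nonzero entries and is determined by $r$ items. We will see that noise of order $\sqrt{hr}/\epsilon$, up to logarithms, hides it. So we split each transaction into parts for which $hr=O(\omega^2)$.

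DEFINITION 5. *(Cores and shells): The* core *$K_\Delta(t;X)$ is the union of all nonempty $K\subseteq t$ with $\deg_X(K)\ge\Delta$. Let*
$$W_\Delta(t;X)=\{C\in\mathcal C\setminus X:\ C\subseteq t,\ C\not\subseteq K_{2\Delta}(t;X)\}.$$
*The* $\Delta$-shell *of $t$ is $W_\Delta(K_\Delta(t;X);X)$.*

A core is found in polynomial time by repeatedly removing an item of degree less than $\Delta$ [19]. Cores can only shrink when $t$ shrinks, $X$ grows or $\Delta$ grows.

Let $D=\lfloor\log_2d\rfloor+1$. We call $\Delta=1,2,4,\dots,2^{D-1}$ the *scales*, and we identify sets of candidates with their indicator vectors.

LEMMA 2. *For every transaction $t$, every $X\subseteq\mathcal C$ and every scale $\Delta$:*

1. *$|W_\Delta(t;X)|\le2\Delta|t|$.*
2. *The $D$ shells of $t$ partition the candidates of $\mathcal C\setminus X$ contained in $t$. The $\Delta$-shell is a subset of $W_\Delta(t;X)$.*
3. *If $t\in\mathcal T$ and $\omega(X^*)\le u$, then $|W_\Delta(t;X)\setminus X^*|\le7u\sqrt\Delta$.*

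In part 3 the sets $X$ and $X^*$ are unrelated. Section 5 uses this to compare a set that we learn with an optimal set that we cannot compute.

### 4.2 Our Algorithm

Algorithm 1 releases a sum of shells. Its noise is Gaussian except with a small probability $\theta$, in which case it also adds large multiples of randomly guessed shells. These rare additions make the privacy guarantee pure.

The parameters $\epsilon_0\le1$ and $\theta\le1/2$ are positive rationals, and we put
$$\Gamma=\frac5{\epsilon_0}\ln\frac{2(n+1)d}{\theta}.$$

**Algorithm 1** NOISYSUM$(X,\Delta,r)$

**Input:** sets $K_1,\dots,K_m$, each of at most $r$ items
**Output:** an estimate of $\sum_jW_\Delta(K_j;X)$

1. Replace $r$ by $\lfloor r\rfloor$. If $r=0$, return the zero vector.
2. Let $B=\lceil(2/\epsilon_0)\ln(2(n+1)^r/\theta)\rceil$ and $s^2=\lceil2\Delta rB/\epsilon_0\rceil$.
3. Draw $Z\in\mathbb Z^d$ with probability proportional to $\exp(-\|Z\|_2^2/2s^2)$.
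4. Toss a coin with heads probability $\theta$ until it shows tails. For each head:
   - draw $r$ symbols uniformly from the $n$ items and one blank, and let $K$ be the set of items drawn;
   - add $\pm B\cdot W_\Delta(K;X)$ to $Z$, with a uniform sign.
5. Return $\sum_jW_\Delta(K_j;X)+Z$.

LEMMA 3. NOISYSUM *runs in expected polynomial time and is $\epsilon_0$-differentially private with respect to adding one set. With probability at least $1-2\theta$, its error in every coordinate is at most $r\sqrt\Delta\,\Gamma$.*

One call per scale gives Theorem 3.

THEOREM 3. $\mathrm{OPT}=O(\omega\log^3(kd)/\epsilon)$. *The bound is attained by adding data-independent noise, which can be sampled in expected polynomial time given $\omega$.*

### 4.3 Hardness

Take $k=2$ and $\epsilon=1$, and let $\mathcal T$ consist of the transactions with at most $\ell$ items. A *noise sampler* is an expected polynomial-time algorithm that receives $(\mathcal C,\ell)$ and outputs a random vector $Z$ such that adding $Z$ to the supports is an estimator. The coordinates of $Z$ may be arbitrarily correlated. The geometric noise of [23] is one example.

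THEOREM 4. *Assume the randomized Exponential Time Hypothesis. There is a constant $c'>0$ such that for every noise sampler and infinitely many $n$, some instance $(\mathcal C,\ell)$ on $n$ items has*
$$\Pr\left(\|Z\|_\infty>n^{1/(\log\log n)^{c'}}\cdot\mathrm{OPT}\right)>0.01.$$

## 5. FROM KNOWN TO UNKNOWN SENSITIVITY

### 5.1 Challenges

Suppose that deleting a set $X^*$ of $b$ candidates reduces the core sensitivity to $u$. We would like to give up on $X^*$ and answer the rest with error about $u/\epsilon$. There are three difficulties.

*The set $X^*$ is unknown.* By Lemma 2, a large shell lies mostly in $X^*$. We let the transactions with large cores vote for their shells, and we delete the $b$ candidates with the most noisy votes. This halves the number of voters, until the noise dominates.

*Some voters remain.* We truncate them to their next core. At scale $\Delta$, about $b/(\epsilon\sqrt\Delta)$ voters remain, and each loses $O(u\sqrt\Delta)$ undeleted candidates outside $X^*$. The factors $\sqrt\Delta$ cancel, so only about $b$ candidates lose more than $u/\epsilon$ of their support.

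*The numbers $u$ and $b$ are unknown.* Truncation never increases a support. Every guess of $(u,b)$ therefore gives valid lower estimates, and we keep the largest.

### 5.2 Our Algorithm

The algorithm receives $\mathcal C$, $\epsilon$, a failure probability $\eta\le1/2$ and a public number $M\ge1$ that bounds the database size. Privacy does not depend on this bound being correct. Let $T=\lceil\log_2(Md)\rceil$ and $L=\log_2(kdM/\eta)$.

**Algorithm 2** LOWERESTIMATE$(\tau,u,b)$

1. Let $X=\emptyset$, and write $\nu_\Delta=56ku/\sqrt\Delta$.
2. For each scale $\Delta$ in decreasing order, and for $i=2D,2D-1,\dots,0$, run the following *phase* with $\nu=2^i\nu_\Delta$. A transaction $t$ is *active* while $|K_\Delta(t;X)|\ge\nu$.
   - Repeat $T$ times: call NOISYSUM$(X,\Delta,2\nu)$ on the cores $K_\Delta(t;X)$ of the active transactions, and add to $X$ the $b$ candidates with the largest answers.
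   - Replace each transaction $t$ that is still active by $K_{2\Delta}(t;X)$.
3. For each scale $\Delta$, call NOISYSUM$(X,\Delta,\nu_\Delta)$ on the cores $K_\Delta(t;X)$ of all transactions.
4. Return the sum of the $D$ answers of step 3, with $56kuD\Gamma$ subtracted from each coordinate.

**Algorithm 3** ESTIMATESUPPORTS$(\tau)$

1. Run LOWERESTIMATE on a fresh copy of $\tau$ for every pair $(u,b)$ with
$$u\in\{1,2,4,\dots,2^{\lceil\log_2kd\rceil}\},\qquad b\in\{0,1,2,4,\dots,2^{D-1},d\}.$$
2. Return the coordinatewise maximum of the results.

The total number $Q$ of calls to NOISYSUM is fixed in advance, and $Q=O(L^5)$. Each call uses $\epsilon_0=\epsilon/Q$ and $\theta=\eta/(2Q)$.

THEOREM 5. *Algorithm 3 is $\epsilon$-differentially private on all databases and runs in expected polynomial time. Let $\mathcal T$ be any transaction family and $\tau$ any $\mathcal T$-database with at most $M$ transactions. With probability at least $1-\eta$, simultaneously for all $u\ge1$, at most $O(L^3\,b(u))$ candidates have error greater than $O(kL^7u/\epsilon)$.*

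*The constants are absolute. For $u\ge\max\{1,\omega\}$, the bound on the size of $\tau$ is not needed.*

### 5.3 Optimality

Combining Theorems 2 and 5 gives our main result.

THEOREM 6. *Fix $k$. Let $\mathcal T$ be any transaction family and $\tau$ any $\mathcal T$-database with at most $M$ transactions. With probability at least $1-\eta$, Algorithm 3 satisfies all of the following on $\tau$.*

1. *Its maximum error is $O(L^7)(\mathrm{OPT}+1/\epsilon)$.*
2. *Suppose some estimator makes at most $\beta$ $\alpha$-errors in expectation on every $\mathcal T$-database with at most $d/\epsilon$ transactions. Then at most $O(L^3\beta)$ candidates have error greater than $O(L^7)(\alpha+1/\epsilon)$.*
3. *Let $p\ge1$, and suppose some estimator has $\mathbb E\|\mathrm{error}\|_p^p\le E^p$ on every $\mathcal T$-database with at most $d/\epsilon$ transactions. Then the $\ell_p$ error is $O(L^{7+4/p})(E+d^{1/p}/\epsilon)$.*

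Comparing the estimates with $\lambda$ gives a miner. By Theorem 5 it is $(\delta,\eta)$-useful once $\delta\lambda$ exceeds a constant times $kL^7(1+\omega)/\epsilon$. When $\omega\ge u_0$, $\eta\le0.01$ and $\lambda\ge d/\epsilon$ is an integer, Theorem 2 shows that this margin is optimal up to a factor $O(L^7)$.

## 6. RELATED WORK

Zeng, Naughton and Cai [23] introduced the sensitivity problem studied here, together with truncation as a local transformation. NP-hardness of sensitivity is also known for other query classes [21, 22]. These results concern the computation of one number and do not determine the error of efficient private algorithms.

The closest earlier guarantees are those of Hardt and Talwar [14], Bhaskara et al. [3], and Nikolov, Talwar and Zhang [18]. Their mechanisms are nearly optimal in squared error for every workload of linear queries. They need the explicit universe of records or an oracle for the sensitivity polytope. Here the universe has at least $\binom n\ell$ elements, and linear optimization over the polytope is NP-hard. Bhaskara et al. also show that data-independent noise loses nothing when running time is ignored. Theorems 4 and 6 show that, under the randomized Exponential Time Hypothesis, this fails for polynomial time.

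Nikolov [17] gives tight pure-privacy bounds for all marginals of a fixed order on unrestricted records. Fitzsimons [11] and Zou [24] obtain square-root error rates in the database size, in the worst case over workloads. Ghazi et al. [12] allow relative error. Our guarantee is instead relative to the optimum of each individual list and transaction family.

Several ingredients come from earlier work:

- Lemma 1 combines packing [14] with Hadamard queries, which were used for reconstruction in [9]. Its correlation estimate is a max-information argument [7]. Spectral lower bounds for conjunctions appear in [15].
- A square root of the logarithm of the universe size, as in Lemma 3, is a known price of pure privacy [17, 18]. What we need in addition is a sampler that does not enumerate the universe.
- Private choices of contribution bounds are studied in [2]. Taking the largest of several lower estimates is the idea behind R2T [6].
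- The voting step resembles greedy set cover, whose private version is due to Gupta et al. [13].
- Cores are due to Seidman [19], and the random partition in Lemma 1 is the argument of Erdős and Kleitman [10].

## 7. CONCLUSION

For candidates of a fixed cardinality, we have determined the trade-off between pure privacy and accuracy for every list, up to polylogarithmic factors and an additive term of order $1/\epsilon$. Under the randomized Exponential Time Hypothesis, the hardness found in [23] limits every efficient method that adds data-independent noise. An efficient method that truncates adaptively avoids it.

Our results are theoretical, and the logarithmic factors would have to be reduced before the algorithm is practical. The constants in the lower bound deteriorate at least exponentially with $k$, so lists of long candidates remain open. For miners, our lower bound covers only thresholds $\lambda\ge d/\epsilon$.

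## 8. REFERENCES

[1] R. Agrawal and R. Srikant. Fast algorithms for mining association rules. In *VLDB*, 1994.

[2] K. Amin, A. Kulesza, A. Muñoz Medina, and S. Vassilvitskii. Bounding user contributions: A bias-variance trade-off in differential privacy. In *ICML*, 2019.

[3] A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar. Unconditional differentially private mechanisms for linear queries. In *STOC*, 2012.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] C. Canonne, G. Kamath, and T. Steinke. The discrete Gaussian for differential privacy. In *NeurIPS*, 2020.

[6] W. Dong, J. Fang, K. Yi, Y. Tao, and A. Machanavajjhala. R2T: Instance-optimal truncation for differentially private query evaluation with foreign keys. In *SIGMOD*, 2022.

[7] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *NIPS*, 2015.

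[8] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[9] C. Dwork and S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. In *CRYPTO*, 2008.

[10] P. Erdős and D. Kleitman. On coloring graphs to maximize the proportion of multicolored $k$-edges. *J. Combinatorial Theory*, 1968.

[11] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[12] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and S. Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809, 2025.

[13] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. In *SODA*, 2010.

[14] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

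[15] S. Kasiviswanathan, M. Rudelson, A. Smith, and J. Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. In *STOC*, 2010.

[16] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *STOC*, 2017.

[17] A. Nikolov. Private query release via the Johnson-Lindenstrauss transform. In *SODA*, 2023.

[18] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. In *STOC*, 2013.

[19] S. Seidman. Network structure and minimum degree. *Social Networks*, 1983.

[20] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *JCSS*, 2001.

[21] J. Smith et al. Making the most of parallel composition in differential privacy. arXiv:2109.09078, 2021.

[22] X. Xiao and Y. Tao. Output perturbation with query relaxation. In *VLDB*, 2008.

[23] C. Zeng, J. F. Naughton, and J.-Y. Cai. On differentially private frequent itemset mining. *PVLDB*, 6(1), 2012.

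[24] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

## APPENDIX

## A. PROOFS

### A.1 Proof of Theorem 1

PROOF. Degrees are integers, and their sum over a set $K\in\mathcal T$ is at most $kS$. Hence $|K|\sqrt{\deg_\emptyset(K)}\le|K|\deg_\emptyset(K)\le kS$.

For the other inequality, let $t\in\mathcal T$ contain $S\ge1$ candidates. Let $\Delta$ be the largest scale for which $K=K_\Delta(t;\emptyset)$ is nonempty. Lemma 2(3), proved independently in A.4, gives $S\le7\omega\sqrt\Delta$ when applied with $X=X^*=\emptyset$.

Also $\Delta\le|K|^{k-1}\le(\omega/\sqrt\Delta)^{k-1}$, so $\sqrt\Delta\le\omega^{(k-1)/(k+1)}$. Therefore $S\le7\omega^{2k/(k+1)}$. □

### A.2 Proof of Lemma 1

PROOF. Set
$$a=\frac{e^{-k}}{8k},\qquad\gamma=\frac a{100\cdot2^k},\qquad c=\frac\gamma{40},\qquad u_0=\gamma^{-(k+1)/2}.$$
Let $\nu=|K|$ and $\Delta=\deg_X(K)$. Since $\Delta\le\nu^{k-1}$, the hypothesis gives $\nu\ge1/\gamma$. Thus $N=\lfloor\gamma\nu/\epsilon\rfloor\ge\gamma\nu/(2\epsilon)$. Let $R=2^q$ satisfy $2\Delta\le R<4\Delta$.

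*The set $F$.* For each $v\in K$, list $\Delta$ candidates of $\mathcal C\setminus X$ that contain $v$ and lie in $K$. Independently give each item $w\in K$ a uniform color in $\{1,\dots,k\}$ and a uniform label $h(w)\in\mathbb F_2^q$. The label of a set is the sum of the labels of its items.

Say that $C$ *survives at* $v$ if:

- $C$ is on the list of $v$;
- $v$ has color 1 and the items of $C$ have distinct colors; and
- no other $C'$ on the list of $v$ has $h(C'\setminus v)=h(C\setminus v)$.

The color condition holds with probability $(k-1)!/k^k\ge e^{-k}/k$. Two distinct sets have equal labels with probability $1/R$, so the label condition holds, independently, with probability at least $1/2$.

A candidate survives at no more than one item, which we call its *center*. We may therefore fix colors and labels for which the set $F$ of survivors satisfies
$$|F|\ge\frac{\nu\Delta e^{-k}}{2k}\ge a\nu R.$$

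*The database.* For $y\in\mathbb F_2^q$, write $\chi_y(A)=(-1)^{\langle y,h(A)\rangle}$. Draw independent uniform signs $\xi_{v,y}$ for all $y$ and all items $v$ of color 1.

For each $y$ and each $(s_2,\dots,s_k)\in\{\pm1\}^{k-1}$, form the transaction consisting of

- the items $v$ of color 1 with $\xi_{v,y}=s_2\cdots s_k$, and
- for each $j\ge2$, the items $w$ of color $j$ with $\chi_y(\{w\})=s_j$.

Let $\sigma$ contain $N$ copies of each of these transactions. Its size is
$$m=2^{k-1}RN\le\frac{|F|}{200\epsilon}.$$

Let $C\in F$ have center $v$. For each $y$, exactly one sign vector gives a transaction containing $C\setminus v$. That transaction contains $v$ if and only if $\xi_{v,y}=\chi_y(C\setminus v)$. With the integer $\mu=NR/2\le m$, we get
$$\mathrm{supp}_\sigma(C)-\mu=\frac{N\sqrt R}2\,Y_C,\qquad Y_C=\frac1{\sqrt R}\sum_y\xi_{v,y}\,\chi_y(C\setminus v).$$
The linear forms $Y_C$ are orthonormal. Indeed, different centers use disjoint variables, and candidates with the same center use distinct characters.

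*Privacy bounds the correlation.* For a fixed $z\in\{\pm1\}^F$, orthonormality and Hoeffding's lemma [4] give $\mathbb E\,e^{x\langle z,Y\rangle}\le e^{x^2|F|/2}$.

The output distribution on $\tau_0\cup\sigma$ is at most $e^{\epsilon m}$ times the output distribution on $\tau_0$, which does not depend on $\xi$. Hence the algorithm's output $z$ satisfies
$$\mathbb E\,e^{x\langle z,Y\rangle}\le e^{\epsilon m+x^2|F|/2}.$$
Jensen's inequality with $x=1/10$ gives
$$\mathbb E\langle z,Y\rangle\le10\epsilon m+|F|/20\le|F|/10.\tag{1}$$

*Accuracy forces correlation.* Call $C$ *bad* if the inequality in the lemma holds. Let $p_C$ be the probability of this event, and let $\bar p$ be the average of $p_C$ over $F$.

We have $cu/\epsilon\le N\sqrt R/20$. So if $C$ is not bad, then $z_CY_C\ge-1/10$, which implies $z_CY_C\ge|Y_C|-1/5$.

Since $\mathbb EY_C^2=1$ and $\mathbb EY_C^4\le3$, Hölder's inequality gives $\mathbb E|Y_C|\ge1/\sqrt3$. By Cauchy–Schwarz,
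$$\mathbb E\,z_CY_C\ge\mathbb E|Y_C|-\tfrac15-2\,\mathbb E\big[|Y_C|\mathbf 1_{C\text{ bad}}\big]\ge\tfrac1{\sqrt3}-\tfrac15-2\sqrt{p_C}.$$
Averaging over $F$ and using (1), we obtain $2\sqrt{\bar p}\ge1/\sqrt3-3/10$. Hence $\bar p>1/60$. □

### A.3 Proof of Theorem 2

PROOF. *Part 1.* Start with $X=\emptyset$. While $\omega(X)>u$, apply Lemma 1 to a set $K$ attaining $\omega(X)$, obtain $(F_j,\mu_j,\sigma_j)$, and add $F_j$ to $X$. The sets $F_j$ are disjoint, and at the end their total size is at least $b(u)$.

Let $\tau$ be the union of the independently drawn $\sigma_j$. It has at most $d/\epsilon$ transactions. Fix $j$, and condition on the union $\tau_0$ of the other parts.

For $C\in F_j$, let $z_C=1$ if the estimate of $C$ is at least $\mathrm{supp}_{\tau_0}(C)+\mu_j$, and let $z_C=-1$ otherwise. This is post-processing, and every bad candidate is a $(cu/\epsilon)$-error. So the expected number of such errors in $F_j$ is at least $|F_j|/60$. Sum over $j$, and fix an outcome of $\tau$ that attains at least the average.

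*Part 2.* Apply the same argument to a single set attaining $\omega$, with $\tau_0$ empty. The expected fraction of $(c\omega/\epsilon)$-errors in $F$ is at least $1/60$. So is the probability that there is at least one.

*Part 3.* Apply Lemma 1 to a set attaining $\omega$. Let $\tau_0$ contain $\lambda-\mu\ge0$ copies of each $C\in F$. These transactions belong to $\mathcal T$, and each contains exactly one candidate. The support of $C\in F$ in $\tau_0\cup\sigma$ is therefore $\lambda+\mathrm{supp}_\sigma(C)-\mu$.

Let $z_C=1$ if the miner reports $C$, and $z_C=-1$ otherwise. If $\delta\lambda\le c\omega/\epsilon$, a bad candidate violates the requirement on the miner's output. A bad candidate exists with probability at least $1/60>0.01$, a contradiction. □

### A.4 Proof of Lemma 2

PROOF. *Part 1.* Compute $K_{2\Delta}(t;X)$ by removing items of degree less than $2\Delta$ one at a time. Charge each member of $W_\Delta(t;X)$ to the first of its items to be removed. Each item is charged fewer than $2\Delta$ times.

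*Part 2.* The $2\Delta$-core of $K_\Delta(t;X)$ is $K_{2\Delta}(t;X)$. So the $\Delta$-shell consists of the undeleted candidates inside $K_\Delta(t;X)$ but not inside $K_{2\Delta}(t;X)$. Every undeleted candidate in $t$ lies in $K_1(t;X)$, and $K_{2^D}(t;X)$ is empty because $2^D>d$.

*Part 3.* Write $K^*_{\Delta'}=K_{\Delta'}(t;X^*)$. This set belongs to $\mathcal T$, so $|K^*_{\Delta'}|\le u/\sqrt{\Delta'}$.

Apply parts 1 and 2 with $X^*$ in place of $X$. The number of candidates of $\mathcal C\setminus X^*$ that lie in $t$ but not in $K^*_\Delta$ is at most
$$\sum_{\text{scales }\Delta'<\Delta}2\Delta'\cdot\frac u{\sqrt{\Delta'}}\le\frac{2u\sqrt\Delta}{\sqrt2-1}\le5u\sqrt\Delta.$$

In the charging of part 1, a member of $W_\Delta(t;X)$ that lies inside $K^*_\Delta$ is charged to an item of $K^*_\Delta$. There are therefore at most $2\Delta|K^*_\Delta|\le2u\sqrt\Delta$ such members. Adding the two bounds proves the claim. □

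### A.5 Proof of Lemma 3

PROOF. We use two facts from [5] about the discrete Gaussian with parameter $s^2$. It can be sampled exactly in expected polynomial time, and its absolute value exceeds $x$ with probability at most $2e^{-x^2/2s^2}$. The running time follows. The case $r=0$ is trivial, so let $r\ge1$.

*Privacy.* Let $J$ be the total added in step 4. Up to a constant factor, the probability mass function of the noise is the restriction to $\mathbb Z^d$ of
$$p(x)=\mathbb E\exp(-\|x-J\|_2^2/2s^2),\qquad x\in\mathbb R^d.$$
Let $w=\pm W_\Delta(K;X)$ with $|K|\le r$. It suffices to show that $p(x+w)\le e^{\epsilon_0}p(x)$ for all $x$.

With probability at least $\pi=\theta/(2(n+1)^r)$, the first coin shows heads and the vector added is $-Bw$. The remaining additions then have the same distribution as $J$. Hence
$$p(x)\ge\pi\,p(x+Bw).\tag{2}$$

The function
$$g(x)=\ln p(x)+\frac{\|x\|_2^2}{2s^2}=\ln\mathbb E\exp\left(\frac{\langle x,J\rangle}{s^2}-\frac{\|J\|_2^2}{2s^2}\right)$$
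is convex by Hölder's inequality. Thus $g(x+w)\le(1-1/B)\,g(x)+g(x+Bw)/B$. Expanding the squares gives
$$\ln\frac{p(x+w)}{p(x)}\le\frac1B\ln\frac{p(x+Bw)}{p(x)}+\frac{(B-1)\|w\|_2^2}{2s^2}.$$
The first term is at most $\epsilon_0/2$, by (2) and the choice of $B$. The second is at most $\epsilon_0/2$, since $\|w\|_2^2\le2\Delta r$ by Lemma 2(1).

*Accuracy.* Put $\Lambda=\ln(2(n+1)d/\theta)$. Then $B\le3r\Lambda/\epsilon_0$ and $s^2\le9\Delta r^2\Lambda/\epsilon_0^2$.

With probability at least $1-\theta$ we have $J=0$. With probability at least $1-\theta$, all $d$ Gaussian coordinates have absolute value at most $s\sqrt{2\Lambda}\le r\sqrt\Delta\,\Gamma$. □

### A.6 Proof of Theorem 3

PROOF. Every $t\in\mathcal T$ has $|K_\Delta(t;\emptyset)|\le\omega/\sqrt\Delta$. For each scale, call NOISYSUM$(\emptyset,\Delta,\omega/\sqrt\Delta)$ on these cores, with $\epsilon_0=\epsilon/D$ and $\theta=1/(200D)$, and add the answers.

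By Lemma 2(2), the result is the vector of supports plus data-independent noise. By Lemma 3, it is $\epsilon$-differentially private on $\mathcal T$-databases. With probability at least $0.99$, its maximum error is at most $D\omega\Gamma=O(\omega\log^3(kd)/\epsilon)$. □

### A.7 Proof of Theorem 4

The randomized Exponential Time Hypothesis (see [20]) says that, for some $\zeta>0$, no bounded-error algorithm decides 3SAT on $N$ variables in time $O(2^{\zeta N})$.

We use the following theorem of Manurangsi [16]. There is a constant $c_0>0$ such that, with $\rho=n^{1/(\log\log n)^{c_0}}$, the Exponential Time Hypothesis excludes a polynomial-time algorithm that, given an $n$-vertex graph and $\ell\le n$, distinguishes these two cases:

- (Yes) The graph contains a clique on $\ell$ vertices.
- (No) Every set of $\ell$ vertices spans at most $\binom\ell2/\rho$ edges.

The proof is a subexponential-time reduction from 3SAT, so the randomized hypothesis excludes bounded-error algorithms.

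PROOF. Take $c'=c_0+1$, so that $n^{1/(\log\log n)^{c'}}\le\rho^{1/4}$ for large $n$. Suppose that some sampler satisfies $\Pr(\|Z\|_\infty>\rho^{1/4}\mathrm{OPT})\le0.01$ on all instances with $n$ large.

Given a graph, let its edges be the candidates. Instances with bounded $\ell$ or fewer than two edges can be decided directly, so assume $\ell\sqrt{\ell-1}\ge u_0$. Put $A=c\,\ell\sqrt{\ell-1}$.

In the Yes case, $\omega\ge\ell\sqrt{\ell-1}$. The error equals $Z$ on every database, so Theorem 2(2) gives $\Pr(\|Z\|_\infty>A)\ge1/60$.

In the No case, every nonempty $K$ with $|K|\le\ell$ has $|K|\deg_\emptyset(K)\le\ell^2/\rho$. Hence $\omega\le\ell^{3/2}/\sqrt\rho$. By Theorem 3,
$$\rho^{1/4}\,\mathrm{OPT}=O(\ell^{3/2}\rho^{-1/4}\log^3n),$$
which is less than $A$ for large $n$. Thus $\Pr(\|Z\|_\infty>A)\le1/100$.

A constant number of samples of $Z$ distinguishes the two cases with bounded error. Cutting off long runs makes the running time polynomial in the worst case. This contradicts the hypothesis. □

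### A.8 Proof of Theorem 5

PROOF. *An invariant.* We claim that throughout the phase $(\Delta,\nu)$, whatever the data and the noise, every transaction satisfies
$$|K_\Delta(t;X)|<2\nu,\qquad|K_{\Delta'}(t;X)|<\nu_{\Delta'}\quad\text{for }\Delta'=2\Delta,4\Delta,\dots\tag{3}$$

The first bound holds in the first phase of each scale, because $2^{2D}\nu_\Delta>kd\ge n$. The second holds at the largest scale, where those cores are empty.

Cores never grow during the algorithm. At the end of a phase, an inactive transaction has $|K_\Delta(t;X)|<\nu$. An active one is replaced by a set of size less than $\nu_{2\Delta}<\nu$. This establishes (3) for the next phase. After the last phase, $|K_\Delta(t;X)|<\nu_\Delta$ holds at every scale.

*Privacy and time.* By the invariant, every call to NOISYSUM receives sets of the permitted size. Given the earlier answers, the set that a transaction supplies, if any, depends only on that transaction. Each call is therefore $(\epsilon/Q)$-differentially private by Lemma 3, and composition gives $\epsilon$.

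The number of calls and all values of $r$ are polynomially bounded, so the expected running time is polynomial.

*Lower estimates.* With probability at least $1-\eta$, all $Q$ calls meet the accuracy bound of Lemma 3. Assume this from now on. Note that $1\le\Gamma=O(L^6/\epsilon)$.

In step 3 of Algorithm 2, the noiseless answers add up to $0$ for $C\in X$ and to the support in the truncated database for $C\notin X$. The total noise is at most $\sum_\Delta\nu_\Delta\sqrt\Delta\,\Gamma=56kuD\Gamma$.

So every run returns values that are at most the true supports. It suffices to show that one run is accurate.

*Choice of the run.* Since $\omega\le kd$, rounding changes $u$ and $b(u)$ by at most the constant factors that the theorem allows. We may thus take $(u,b)$ in the grid with $b(u)\le b\le2b(u)$.

If $b=0$, every core has size at most $u/\sqrt\Delta<\nu_\Delta$. Nothing is then deleted or truncated, and every error is at most $112kuD\Gamma$, whatever the size of $\tau$.

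Now let $b\ge1$, and fix $X^*$ with $|X^*|=b$ and $\omega(X^*)\le u$. Truncated transactions remain in $\mathcal T$, so Lemma 2(3) applies throughout.

*One round.* Consider a round of the phase $(\Delta,\nu)$ that begins with $m$ active transactions and ends with $m'$. Let $H$ be the sum of the $m$ shells. Let $P$ be the set of $b$ candidates selected, and let $X'=X\cup P$.

The noise in each coordinate is at most $2\nu\sqrt\Delta\,\Gamma$, and the noisy total of $P$ is at least that of $X^*$. Together with Lemma 2, this gives
$$\sum_{C\notin P}H_C\le\sum_{C\notin X^*}H_C+4b\nu\sqrt\Delta\,\Gamma\le7mu\sqrt\Delta+4b\nu\sqrt\Delta\,\Gamma.\tag{4}$$

Let $t$ be active at the end of the round, and hence also at its start. Its new core $K'=K_\Delta(t;X')$ has at least $\nu$ items and lies in $K_\Delta(t;X)$. By (3), $|K_{2\Delta}(t;X)|<\nu/\sqrt2$. So at least $\nu/4$ items of $K'$ lie outside $K_{2\Delta}(t;X)$.

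Each of these items belongs to at least $\Delta$ candidates of $\mathcal C\setminus X'$ inside $K'$. All such candidates are in the shell that $t$ contributed to $H$, and none is in $P$. Each is counted at most $k$ times, so $t$ contributes at least $\nu\Delta/(4k)$ to the left side of (4).

Using $\nu\sqrt\Delta\ge56ku$, we conclude that
$$m'\le\frac{28ku}{\nu\sqrt\Delta}\,m+\frac{16kb\Gamma}{\sqrt\Delta}\le\frac m2+\frac{16kb\Gamma}{\sqrt\Delta}.$$

*One phase.* After $T$ rounds, the number of active transactions is at most
$$\frac M{2^T}+\frac{32kb\Gamma}{\sqrt\Delta}\le\frac{33kb\Gamma}{\sqrt\Delta}.$$
Truncating such a transaction $t$ removes exactly the undeleted candidates in $W_\Delta(t;X)$. By Lemma 2(3), at most $7u\sqrt\Delta$ of these lie outside $X^*$. So in one phase, the candidates outside $X\cup X^*$ lose at most $231kbu\Gamma$ in total support.

*All phases.* There are $\Phi=D(2D+1)$ phases. Among the candidates outside $X^*$ and the final $X$, at most $\Phi b$ lose more than $231ku\Gamma$. The final $X$ has at most $\Phi Tb$ members.

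Hence all but $(\Phi T+\Phi+1)b=O(L^3b)$ candidates have error at most
$$231ku\Gamma+112kuD\Gamma=O(kL^7u/\epsilon).\qquad\square$$

### A.9 Proof of Theorem 6

PROOF. Assume the event of Theorem 5, and write its error bound as $Gu$, where $G=O(L^7/\epsilon)$.

*Part 1.* Take $u=\max\{1,\omega\}$, so that $b(u)=0$. By Theorem 2(2), $u\le\max\{u_0,\epsilon\,\mathrm{OPT}/c\}$.

*Part 2.* Take $u=\max\{u_0,\epsilon\alpha/c\}$. Every $(cu/\epsilon)$-error is an $\alpha$-error, so Theorem 2(1) gives $b(u)\le60\beta$.

*Part 3.* Theorem 2(1) gives $b(u)(cu/\epsilon)^p\le60E^p$ for all $u\ge u_0$. Also $b(u)=0$ for $u\ge kd$.

Group the errors above $Gu_0$ into the ranges $(Gu,2Gu]$ for $u=u_0,2u_0,4u_0,\dots$. Only $O(L)$ of these ranges are nonempty. Therefore
$$\|\mathrm{error}\|_p^p\le d\,(Gu_0)^p+\sum_uO(L^3)\,b(u)\,(2Gu)^p\le d\,(Gu_0)^p+O(L^4)\left(\frac{2G\epsilon E}c\right)^p.$$
Taking $p$-th roots completes the proof. □
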